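\documentclass[a4paper,11pt]{article}

\usepackage{amsmath,amssymb}

\newcommand{\bY}{\boldsymbol{Y}}
\newcommand{\bZ}{\boldsymbol{Z}}
\newcommand{\bA}{\boldsymbol{A}}
\newcommand{\bN}{\boldsymbol{N}}
\newcommand{\ba}{\boldsymbol{a}}
\newcommand{\bc}{\boldsymbol{c}}
\newcommand{\tY}{\tilde{\boldsymbol{Y}}}
\newcommand{\trans}{^{\mathrm{T}}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{A proof by reflection of the minimum mutual information decomposition for Gaussian systems with a univariate target}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
\noindent A partial information decomposition (PID) splits the information that two sources hold about a target into non-negative redundant, unique and synergistic parts. Barrett considered non-singular jointly Gaussian systems with a univariate target and sources of any finite dimension. He showed that, if the redundant and unique parts depend only on the two source--target marginals, then the redundancy must be the smaller of the two source--target mutual informations. Here we give a short, self-contained proof of this theorem. Treating Gaussian variables as Euclidean vectors, we reflect the weaker source in a mirror that contains the target. This preserves its joint distribution with the target, and the mirror can be placed so that the image adds arbitrarily little information to the stronger source. The proof needs no whitening of the sources and no test of a candidate covariance matrix. It treats equally informative and uninformative sources along with all others, and applies the PID axioms only to non-singular Gaussian distributions.
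\end{abstract}

\section{Introduction}

Mutual information measures how much two `sources' $\bY$ and $\bZ$ reveal about a `target' $X$, separately or together. It does not say how much of this is common to the sources, particular to one of them, or available only from the pair. A partial information decomposition (PID) \cite{Williams10} answers these questions by assigning to the joint distribution a redundancy $R$, two unique informations $U$ and a synergy $S$. All four are non-negative, and they obey
\begin{align}
I(X;\bY,\bZ)&=R(X;\bY,\bZ)+U(X;\bY|\bZ)+U(X;\bZ|\bY)+S(X;\bY,\bZ)\,,\label{eq:pid1}\\
I(X;\bY)&=R(X;\bY,\bZ)+U(X;\bY|\bZ)\,,\label{eq:pid2}\\
I(X;\bZ)&=R(X;\bY,\bZ)+U(X;\bZ|\bY)\,.\label{eq:pid3}
\end{align}
One degree of freedom remains, and different authors have fixed it differently. Several proposals \cite{Williams10,Harder13,Griffith14,Bertschinger14} share what we call the \emph{marginal property}: the redundancy and the unique informations are determined by the distributions of the pairs $(X,\bY)$ and $(X,\bZ)$.

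Barrett \cite{Barrett15} proved that this property leaves no freedom when the system is non-singular and jointly Gaussian and the target is univariate. Whatever the dimensions of the sources, the redundancy must be
\begin{equation}
R_{\mathrm{MMI}}(X;\bY,\bZ)=\min\{I(X;\bY),I(X;\bZ)\}\,.\label{eq:MMI}
\end{equation}
The resulting decomposition is known as the minimum mutual information (MMI) PID.

Here we give a simpler proof of Barrett's theorem. We keep his strategy, which is to alter the dependence between the sources until the weaker one is of no further use to an observer of the stronger one. That this bounds the unique information was observed by Bertschinger et al.~\cite[Lemma 3]{Bertschinger14}; the bound takes one line, and we derive it. The work lies in producing the altered system. The usual approach is to write down its covariance matrix, or a noisy channel from one source to the other, and then check that this is admissible. We obtain it by applying one reflection to the variables already at hand, which makes the check unnecessary.

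Section \ref{sec:prelims} recalls the Euclidean description of Gaussian variables. Section \ref{sec:previous} reviews earlier proofs, Section \ref{sec:proof} contains the whole of the new one, and Section \ref{sec:union} relates it to the previously proposed PIDs. We compare the arguments in the Discussion.

\section{Notation and preliminaries}\label{sec:prelims}

Fix $n,p\geq1$. By a \emph{Gaussian system} we mean a jointly Gaussian triple $(X,\bY,\bZ)$ with dimensions $1$, $n$ and $p$ and, as in \cite{Barrett15}, a non-singular covariance matrix. We require a PID to be defined only on such systems. A PID on a larger class of distributions is covered by restriction.

The linear combinations of finitely many centred, jointly Gaussian variables form a Euclidean space, with inner product $\ip{\xi}{\eta}=\mathrm{cov}(\xi,\eta)$ and norm $\|\xi\|$ equal to the standard deviation \cite{Janson97}. Any list of vectors in this space is jointly Gaussian, so its distribution is determined by its inner products. Its covariance matrix is non-singular exactly when the vectors are linearly independent.

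For a list $\bA$, let $\sigma_{\bA}$ be the distance from $X$ to the span of $\bA$. This is the standard deviation of the residual when $X$ is regressed on $\bA$. For non-singular $(X,\bA)$ it is positive, and the standard formula for Gaussian mutual information \cite{Cover06} reads
\begin{equation}
I(X;\bA)=\log\frac{\|X\|}{\sigma_{\bA}}\,.\label{eq:info}
\end{equation}
We write $e_{\bA}$ for the residual scaled to unit length, so that
\begin{equation}
e_{\bA}\perp\bA\,,\qquad \ip{X}{e_{\bA}}=\sigma_{\bA}\,.\label{eq:residual}
\end{equation}

\section{Partial information decomposition by reflection}

\subsection{Previously given proofs}\label{sec:previous}

Barrett \cite{Barrett15} first whitens $X$, $\bY$ and $\bZ$ separately. The marginals are then described by the vectors $\ba=\mathrm{cov}(\bY,X)$ and $\bc=\mathrm{cov}(\bZ,X)$, with $|\ba|\leq|\bc|$, say. Inverting a block matrix identifies a cross-covariance of the sources for which $\bY$ adds nothing to $\bZ$. Two Cholesky decompositions show that this cross-covariance can be realised. Uniqueness is then deduced from Lemma 3 of \cite{Bertschinger14}, which is stated there for finite state spaces and for PIDs continuous in the distribution.

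Venkatesh and Schamberg \cite{Venkatesh22} explained the result through the Blackwell order: the weaker source can be simulated from the stronger. They characterised this order for Gaussian vectors using results on degraded broadcast channels. The criterion goes back to Hansen and Torgersen \cite{Hansen74}, and Kolchinsky \cite{Kolchinsky26} has extended it to sources with Gaussian posteriors of constant covariance. For the PID of \cite{Griffith14,Bertschinger14}, formula \eqref{eq:MMI} is also a special case of recent closed forms for multivariate targets \cite{Kolchinsky26,Sheelo26}, and it has been extended to some non-Gaussian families \cite{Goswami24}. Van Santen et al.~\cite[Proposition 5]{VanSanten26} give a brief proof for univariate sources, by setting the correlation between the sources to $a/c$ and checking a determinant.

Most of these works aim at more than Barrett's theorem. A fairer benchmark is therefore the simulation argument cut down to a univariate target, which is the shortest route we know from the existing ideas to sources of arbitrary dimension. After whitening, and setting aside the case $\bc=\boldsymbol{0}$, one replaces $\bY$ by
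\begin{equation}
\frac{\ba\bc\trans}{|\bc|^2}\,\bZ+\bN\,,\qquad \bN\sim\mathcal{N}\!\left(\boldsymbol{0},\,I_n-\frac{\ba\ba\trans}{|\bc|^2}\right),\label{eq:channel}
\end{equation}
with $\bN$ independent of $(X,\bZ)$. One shows that the noise covariance is positive semidefinite, computes the new covariances, and undoes the whitening. If $|\ba|=|\bc|$ the new triple is singular, so one must either assume the PID axioms for singular distributions or add a perturbation argument.

\subsection{Uniqueness of the PID for Gaussians}\label{sec:proof}

We now prove the following.

\medskip
\noindent\textbf{Theorem} (Barrett \cite{Barrett15}). \emph{On non-singular jointly Gaussian systems $(X,\bY,\bZ)$, with $X$ univariate and $\bY$ and $\bZ$ of any finite dimensions, exactly one PID has the marginal property. Its redundancy is \eqref{eq:MMI}. If $\bY$ is the weaker source, i.e.~$I(X;\bY)\leq I(X;\bZ)$, then its other terms are}
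\begin{equation}
\begin{gathered}
U(X;\bY|\bZ)=0\,,\qquad U(X;\bZ|\bY)=I(X;\bZ)-I(X;\bY)\,,\\
S(X;\bY,\bZ)=I(X;\bY,\bZ)-I(X;\bZ)\,,
\end{gathered}\label{eq:terms}
\end{equation}
\emph{and likewise with the sources exchanged.}

\medskip
\noindent\underline{Proof:} The stated terms are non-negative, satisfy \eqref{eq:pid1}--\eqref{eq:pid3} and have the marginal property, and $R$ and $S$ are symmetric in the sources. This gives existence.

For uniqueness, take any PID with the marginal property. Call the weaker source $\bY$, so that $\sigma_{\bZ}\leq\sigma_{\bY}$ by \eqref{eq:info}. It suffices to show that $U(X;\bY|\bZ)=0$, since \eqref{eq:pid1}--\eqref{eq:pid3} then give the other terms. We subtract the means during the following construction and restore them afterwards.

Adjoin a standard Gaussian variable $w$ independent of $(X,\bY,\bZ)$, fix $0<\sigma<\sigma_{\bZ}$, and put
\begin{equation}
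u=\frac{\sigma}{\sigma_{\bY}}\,e_{\bY}+s\,w\,,\qquad
v=\frac{\sigma}{\sigma_{\bZ}}\,e_{\bZ}-t\,w\,,\label{eq:uv}
\end{equation}
where $s,t>0$ are chosen to make $u$ and $v$ unit vectors. By \eqref{eq:residual},
\[
u\perp\bY\,,\qquad v\perp\bZ\,,\qquad \ip{X}{u}=\ip{X}{v}=\sigma\,.
\]
Let $Q$ be the reflection in the hyperplane orthogonal to $u-v$. This hyperplane contains $X$ and $u+v$, so $QX=X$ and $Qu=v$. Define $\tY=Q\bY$, component by component. Then:
\begin{enumerate}
\item[(i)] $(X,\tY)$ has the distribution of $(X,\bY)$, because $Q$ fixes $X$ and preserves inner products.
\item[(ii)] $(X,\tY,\bZ)$ is non-singular, because $Q$ only adds multiples of $u-v$ to the components of $\bY$, and $u-v$ lies outside the span of $(X,\bY,\bZ)$, having $w$-component $s+t>0$.
\item[(iii)] $\sigma_{(\tY,\bZ)}\geq\ip{X}{v}=\sigma$, because the unit vector $v=Qu$ is orthogonal to both $\tY=Q\bY$ and $\bZ$.
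\end{enumerate}
By (i), (ii) and the marginal property, $U(X;\bY|\bZ)=U(X;\tY|\bZ)$. Subtracting \eqref{eq:pid3} from \eqref{eq:pid1} for the new system, and using $S\geq0$, \eqref{eq:info} and (iii), we obtain
\begin{equation}
0\leq U(X;\bY|\bZ)\leq I(X;\tY,\bZ)-I(X;\bZ)\leq\log\frac{\sigma_{\bZ}}{\sigma}\,.\label{eq:final}
\end{equation}
Letting $\sigma\to\sigma_{\bZ}$ gives $U(X;\bY|\bZ)=0$. QED.

\medskip
Note that the limit is taken only in the numerical bound \eqref{eq:final}, so the PID need not be continuous. Nor have we assumed it to be symmetric, or invariant under changes of coordinates. The dimension of the target matters because the mirror must contain it. For univariate $X$ this is the single condition $\ip{X}{u}=\ip{X}{v}$. For multivariate targets the theorem is false in general \cite{Venkatesh22}.

\subsection{The previously proposed PIDs and the fully univariate case}\label{sec:union}

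The PID of Griffith and Koch \cite{Griffith14} and Bertschinger et al.~\cite{Bertschinger14} defines synergy as $I(X;\bY,\bZ)-\mathcal{U}$. Here the union information $\mathcal{U}$ is the least joint information over all triples, Gaussian or not, with the given source--target marginals. The reflection also supplies a minimiser.

Take $\sigma=\sigma_{\bZ}\leq\sigma_{\bY}$ in \eqref{eq:uv}, so that $s\geq0$, $t=0$ and $v=e_{\bZ}$. If $u=v$, let $Q$ be the identity. Property (i) and the orthogonality in (iii) still hold. Thus the residual of $X$ on $\bZ$ is independent of $(\tY,\bZ)$, and $I(X;\tY,\bZ)=I(X;\bZ)$. No triple with the given marginals has joint information below $I(X;\bZ)$, so
\begin{equation}
\mathcal{U}=\max\{I(X;\bY),I(X;\bZ)\}\,,
\end{equation}
and this PID is the MMI PID. The redundancies of Williams and Beer \cite{Williams10} and Harder et al.~\cite{Harder13} are defined from the two marginals alone. The theorem covers them on the same premise as in \cite{Barrett15}, namely that their versions for continuous variables yield non-negative terms.

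When all three variables are univariate with unit variance, $e_Z$ is proportional to $X-cZ$. For $c\neq0$, the relation $\tilde{Y}\perp e_Z$ then says that $\tilde{Y}$ and $Z$ have correlation $a/c$. This is the correlation at which Barrett found the synergy to vanish.

\section{Discussion}

\subsection{Summary}

We have proved Barrett's theorem, for non-singular Gaussian systems with a univariate target and two sources of any finite dimension, from the formula \eqref{eq:info} and one reflection. The original proof uses a block inversion, two Cholesky decompositions and a passage through one particular PID, and none of these is needed here.

The steps that remain in the condensed channel argument \eqref{eq:channel} are also removed. There is no whitening to perform and undo, since no coordinates are chosen. There is no matrix inequality to prove, since $\tY$ consists of linear combinations of variables that already exist. There are no new covariances to compute, since $Q$ is an isometry. Finally, the proof in Section \ref{sec:proof} has no exceptional cases: the same lines apply when the sources are equally informative, or when one or both are independent of the target.

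\subsection{Final remarks}

The limit in \eqref{eq:final} cannot always be replaced by one exact non-singular Gaussian construction. Suppose that $I(X;\bY)=I(X;\bZ)>0$, and that some Gaussian system with these marginals had $I(X;\tY,\bZ)=I(X;\bZ)$. By \eqref{eq:info}, $X$ would be equally far from the spans of $\tY$, of $\bZ$ and of $(\tY,\bZ)$. Its projection onto the last of these would then be a non-zero vector lying in both of the others, contradicting non-singularity.

The tools we have used are classical. The Euclidean view of Gaussian variables is standard \cite{Janson97}, and $Q$ is a Householder reflection \cite{Householder58}. Adding independent noise to equalise two variables, as in \eqref{eq:uv}, is familiar from the Gaussian broadcast channel \cite{Cover06}. Our contribution is to obtain the required dependence between the sources from a reflection that fixes the target, a step we have not seen in earlier work on this theorem.

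\begin{thebibliography}{99}

\bibitem{Williams10} P.~L. Williams and R.~D. Beer, Nonnegative decomposition of multivariate information, arXiv:1004.2515 (2010).

\bibitem{Harder13} M.~Harder, C.~Salge and D.~Polani, Bivariate measure of redundant information, \emph{Phys. Rev. E} \textbf{87}, 012130 (2013).

\bibitem{Griffith14} V.~Griffith and C.~Koch, Quantifying synergistic mutual information, in \emph{Guided Self-Organization: Inception}, edited by M.~Prokopenko (Springer, 2014), pp.~159--190.

\bibitem{Bertschinger14} N.~Bertschinger, J.~Rauh, E.~Olbrich, J.~Jost and N.~Ay, Quantifying unique information, \emph{Entropy} \textbf{16}, 2161--2183 (2014); arXiv:1311.2852.

\bibitem{Barrett15} A.~B. Barrett, Exploration of synergistic and redundant information sharing in static and dynamical Gaussian systems, \emph{Phys. Rev. E} \textbf{91}, 052802 (2015); arXiv:1411.2832.

\bibitem{Venkatesh22} P.~Venkatesh and G.~Schamberg, Partial information decomposition via deficiency for multivariate Gaussians, in \emph{Proc. IEEE International Symposium on Information Theory} (2022), pp.~2892--2897; arXiv:2105.00769.

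\bibitem{Hansen74} O.~H. Hansen and E.~N. Torgersen, Comparison of linear normal experiments, \emph{Ann. Statist.} \textbf{2}, 367--373 (1974).

\bibitem{Kolchinsky26} A.~Kolchinsky, Redundancy and synergy in multivariate Gaussians via the Blackwell order, arXiv:2610.07360 (2026).

\bibitem{Sheelo26} O.~Sheelo, T.~Golan and A.~Pakman, Gaussian BROJA partial information decomposition in closed form, arXiv:2610.13464 (2026).

\bibitem{Goswami24} C.~Goswami and A.~Merkley, Analytically deriving partial information decomposition for affine systems of stable and convolution-closed distributions, in \emph{Advances in Neural Information Processing Systems} \textbf{37} (2024).

\bibitem{VanSanten26} N.~Van Santen, Y.~Rosseel and D.~Marinazzo, Between Hi-Fi and MMI: the overlap of redundancy and synergy in partial information decomposition, arXiv:2611.08131 (2026).

\bibitem{Janson97} S.~Janson, \emph{Gaussian Hilbert Spaces} (Cambridge University Press, 1997).

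\bibitem{Cover06} T.~M. Cover and J.~A. Thomas, \emph{Elements of Information Theory}, 2nd ed. (Wiley, 2006).

\bibitem{Householder58} A.~S. Householder, Unitary triangularization of a nonsymmetric matrix, \emph{J. ACM} \textbf{5}, 339--342 (1958).

\end{thebibliography}

\end{document}
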